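# Worst-case Remote Estimation of Nonlinear Sources: A Hamilton–Jacobi Law for the Communication Budget at High Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider sensors that must keep a remote estimator within distance $\varepsilon$ of an uncertain source, at all times and for every realization of a bounded noise. Gagrani, Ouyang, Rasouli and Nayyar showed that for a class of linear sources an open loop schedule is optimal, so nothing is gained by signaling through silence. We determine the minimum number of transmissions for nonlinear sources, keeping their assumptions of perfect observations and error-free real-valued packets. For one sensor and any set-valued Markov source, we obtain jointly optimal strategies from a game of perfect information on the state space. Our main result concerns Lipschitz convex-valued differential inclusions sampled with period $o(\varepsilon)$. The state is observed by one sensor, or is split among several sensors whose subsystems have full-dimensional noise. The minimum budget is $(u+o(1))/\varepsilon$, where $u$ is given by an explicit, generally nonconvex, Hamilton–Jacobi equation. For one sensor with Euclidean error and ball-shaped noise in dimension at least two, $u$ is the largest Lorentzian proper time of a source trajectory. In this case we characterize when open loop scheduling is asymptotically optimal. Signaling can reduce the limiting budget by an unbounded factor, but relative to estimator-initiated transmission it is never worth more than a factor $\sqrt2$ in the noise radius. For scalar sources the factor is $3$. Both constants are sharp.

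## I. Introduction

Many monitoring systems must guarantee their accuracy at every instant, have no statistical model of their disturbances, and run on batteries that allow few transmissions. Their designer needs to know the smallest communication budget that supports a given guarantee.

The answer may depend on the protocol. i) Under a *pull* (or self-triggered [5]) protocol, transmission times are computed from what the estimator already knows. Open loop schedules are a special case. ii) Under a *push* protocol, a sensor looks at the source before deciding. Its silence then carries information, and the design becomes a decentralized problem with signaling. For stochastic sources, threshold schedulers and Kalman-like estimators are jointly optimal under symmetry assumptions [2]–[4].

Gagrani, Ouyang, Rasouli and Nayyar [1] posed the worst-case push problem. They solved it for $X_{k+1}=\lambda AX_k+N_{k+1}$, with $A$ orthogonal and the noise in a ball, and found that an open loop schedule and a Kalman-like estimator are optimal. Antunes and Hespanha [6] later proved a related negative result about event-triggering for the $\ell_2$ gain of linear systems. For other sources one can write a dynamic program whose states are sets and whose actions are functions [1], [7], [8]. To our knowledge it has not been solved for any general class of nonlinear sources.

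In this paper we solve the problem for nonlinear and parametrically uncertain sources. The solution is exact for one sensor (Theorem 1). For finely sampled differential inclusions, with one or several sensors, it takes an explicit form as $\varepsilon\to0$ (Theorem 2).

To illustrate, let one sensor observe
$$\dot x=b(t,x)+w,\qquad |w|\le a(t,x),\qquad x\in\mathbb R^n,\quad n\ge2,$$
sampled with period $o(\varepsilon)$. The minimum number of transmissions for Euclidean accuracy $\varepsilon$, multiplied by $\varepsilon$, has the following limits (Theorems 3 and 4). The maxima are over source trajectories $\gamma$.

| Strategies allowed | Limit |
|---|---|
| Open loop schedule | $\int_0^T\max_\gamma a(t,\gamma)\,dt$ |
| Pull protocol, or any trigger with the Kalman-like estimator | $\max_\gamma\int_0^T a(t,\gamma)\,dt$ |
| All strategies | $\max_\gamma\int_0^T\sqrt{a(t,\gamma)^2-\lvert\dot\gamma-b(t,\gamma)\rvert^2}\,dt$ |

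The three values coincide when $a$ does not depend on the state, as in [1]. Otherwise the noise has two uses for an adversary: it steers the source toward states where uncertainty is large, and it confuses the estimator. Against the Kalman-like estimator the same noise does both. An optimal estimator is biased toward the unfavorable direction, so that steering is reported by silence. The adversary must then divide its noise between the two uses.

Information carried by silence and timing has been used in set-valued filtering [9] and in data-rate bounds [10]. High-resolution analysis of event-based sampling is known for stochastic models [11]. Our proofs draw on three earlier ideas. The recursion in Theorem 1 is modeled on Littlestone's standard optimal algorithm for mistake-bound learning [12]. The passage from a game with small steps to a PDE is in the spirit of Kohn and Serfaty [13]. The construction of strategies from the inf-convolution of a nonsmooth function follows [14].

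*Organization*: Section II recalls facts about Hamilton–Jacobi equations, and Section III formulates the problem. Section IV solves the single-sensor problem exactly. Section V derives the high-resolution law and its consequences. Section VI concludes.

*Notation*: $X_{k:l}$ stands for $(X_k,\dots,X_l)$. The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and the associated Hausdorff distance is $d_H$. For a norm $\|\cdot\|_i$, the radius of a compact set $C$ is $\operatorname{rad}_iC=\min_{\xi}\max_{v\in C}\|v-\xi\|_i$. We write $z=(t,x)$. The letter $c$ denotes positive constants that may change from line to line. They may depend on the source, norms, horizon $T$ and terminal data, but not on $\varepsilon,\delta,h,p$ or the initial state.

## II. Hamilton–Jacobi Equations with Terminal Data

Call a function $H(z,p)$ *regular* if $H(\cdot,0)$ is bounded and
$$|H(z,p)-H(z',p')|\le c(1+|p|)|z-z'|+c|p-p'| .$$
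For a bounded Lipschitz function $\chi$, consider on $D=[-1,T]\times\mathbb R^n$ the problem
$$\partial_tu+H(t,x,\nabla u)=0,\qquad u(T,\cdot)=\chi. \tag{1}$$
A continuous $u$ with these terminal values is a *viscosity solution* if the following holds for every smooth $\varphi$. The quantity $\partial_t\varphi+H(t,x,\nabla\varphi)$ is nonpositive at interior local minima of $u-\varphi$, and nonnegative at interior local maxima. We use two standard results.

**Property 1** ([15], [16]). *If $H$ is regular, (1) has a unique bounded Lipschitz viscosity solution. Increasing $H$ pointwise does not decrease it.*

**Property 2** ([17, Ch. III]). *Let $H(z,p)=\max_{\alpha\in\mathcal A}\{p\cdot v(z,\alpha)+\ell(z,\alpha)\}$, where $\mathcal A$ is compact and $v,\ell$ are bounded, continuous, and Lipschitz in $z$ uniformly in $\alpha$. Then $u(0,x)$ is the supremum of $\int_0^T\ell(t,\gamma,\alpha)\,dt+\chi(\gamma(T))$ over measurable controls $\alpha$, where $\dot\gamma=v(t,\gamma,\alpha)$ and $\gamma(0)=x$.*

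## III. Problem Formulation

The source state $X_k=(X^1_k,\dots,X^m_k)$ has $m$ components, and component $i$ lies in a metric space with metric $d_i$. The initial state $x_0$ is known. A *trajectory* is any sequence with
$$X_0=x_0,\qquad X_{k+1}\in\Phi_k(X_k),\qquad 0\le k<N,$$
where the sets $\Phi_k(x)$ are nonempty. Sensor $i$ observes component $i$ and hears all earlier transmissions. At step $k\ge1$ it chooses
$$U^i_k=f^i_k(X^i_{0:k},Y_{1:k-1})\in\{0,1\}.$$
Here $Y_k=(Y^1_k,\dots,Y^m_k)$, where $Y^i_k=X^i_k$ if $U^i_k=1$ and $Y^i_k$ is a blank symbol otherwise. The estimator outputs $\hat X_k=g_k(Y_{1:k})$. All strategies are deterministic and otherwise unrestricted.

A pair $(\mathbf f,\mathbf g)$ is *$\varepsilon$-accurate* if $d_i(X^i_k,\hat X^i_k)\le\varepsilon$ for all $i$ and $k$ on every trajectory.

**Problem 1.** Determine
$$K^*(\varepsilon)=\min_{(\mathbf f,\mathbf g)\ \varepsilon\text{-accurate}}\ \ \max_{\text{trajectories}}\ \sum_{k=1}^N\sum_{i=1}^mU^i_k,$$
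together with strategies that attain it.

**Remark 1.** The least worst-case error achievable with $K$ transmissions, which is the objective in [1], equals $\inf\{\varepsilon:K^*(\varepsilon)\le K\}$.

## IV. An Equivalent Problem

In this section $m=1$ and the source is arbitrary. Let $\mathcal R_{k,l}(x)$ be the set of states reachable at step $l$ from $X_k=x$.

Consider the following game of perfect information. From position $(k,x)$, an adversary names a step $l>k$, and the estimator names a point $\xi$. If possible, the adversary then picks $y\in\mathcal R_{k,l}(x)$ with $d(y,\xi)>\varepsilon$, scores one point, and moves to $(l,y)$. Otherwise the game ends. Its value is given by $V_N=0$ and
$$V_k(x)=\max_{k<l\le N}\ \min_{\xi}\ \max\{1+V_l(y):\ y\in\mathcal R_{k,l}(x),\ d(y,\xi)>\varepsilon\}, \tag{2}$$
with $\max\emptyset=0$. All values are bounded integers, so all extrema are attained. Let $\xi_{k,l}(x)$ be a minimizer in (2).

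**Theorem 1.** *For one sensor and any source, $K^*(\varepsilon)=V_0(x_0)$, and the following strategies are jointly optimal. Let $(k,x)$ be the step and value of the last transmission, initially $(0,x_0)$. At step $l$ the sensor transmits if and only if $d(X_l,\xi_{k,l}(x))>\varepsilon$. The estimator outputs $X_l$ if it is received and $\xi_{k,l}(x)$ otherwise.*

*Proof.* The stated pair is $\varepsilon$-accurate. If it transmits at step $l$, then (2) gives $V_l(X_l)\le V_k(x)-1$. Since $V\ge0$, it transmits at most $V_0(x_0)$ times.

Now fix any $\varepsilon$-accurate pair. We show by backward induction that every history $x_{0:k}$ has a continuation with at least $j=V_k(x_k)$ transmissions after step $k$. We may assume $j\ge1$. Let $l$ attain the outer maximum in (2), and put
$$S=\{y\in\mathcal R_{k,l}(x_k):V_l(y)\ge j-1\}.$$
By (2), no point is within $\varepsilon$ of all of $S$. For each $y\in S$, extend the history by a path that ends at $X_l=y$. If none of these paths had a transmission in steps $k+1,\dots,l$, they would all produce the same $\hat X_l$, contradicting accuracy. So one of them has a transmission. By induction it can be continued with at least $j-1$ more. ∎

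A threshold trigger is therefore always optimal. The estimate need only cover those reachable states at which a transmission cannot be afforded. For a finite state space, (2) can be evaluated in time polynomial in $N$ and the number of states.

**Remark 2.** Let $\Phi_k(x)=A_kx+\mathcal W_k$, with any matrices, noise sets and norm. Then $\mathcal R_{k,l}(x)$ is a translate of $\mathcal R_{k,l}(0)$, so $V_k$ is constant in $x$. Transmitting at the first $l$ for which $\mathcal R_{k,l}(0)$ fits in no $\varepsilon$-ball lowers $V$ by at least one. Hence an open loop schedule is optimal, which recovers that conclusion of [1].

## V. Asymptotically Optimal Strategies

We now allow any number of sensors. Let $X^i_k\in\mathbb R^{n_i}$, with error measured in a norm $\|\cdot\|_i$, and let $n=\sum_in_i$. Fix $T>0$. The source is a differential inclusion discretized with period $\delta$:
$$X^i_{k+1}\in X^i_k+\delta F^i(k\delta,X_k),\qquad i=1,\dots,m,\qquad N=\lfloor T/\delta\rfloor. \tag{3}$$
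The subsystems are coupled because each $F^i$ depends on the whole state.

**Assumption 1.** The sets $F^i(z)$, $z\in\mathbb R^{1+n}$, are nonempty, compact, convex, uniformly bounded, and Lipschitz in $z$ with respect to $d_H$. If $m\ge2$, each contains a Euclidean ball of a fixed radius $r_0>0$.

We analyze Problem 1 under this assumption in four steps.

**Step 1: The Hamiltonian**

For a nonempty compact $G\subset\mathbb R^{n_i}$ and $p_i\in\mathbb R^{n_i}$, define
$$\mathcal H_i(G,p_i)=\max_{C\subset G}\Big\{\operatorname{rad}_iC+\min_{v\in C}p_i\cdot v\Big\},\qquad H(z,p)=\sum_{i=1}^m\mathcal H_i(F^i(z),p_i). \tag{4}$$
The maximum is over nonempty compact $C$. It is attained because these sets form a compact space under $d_H$.

One may think of $C$ as a set of velocities that the adversary keeps available. Its radius is the rate at which it forces transmissions. The second term is the future cost that the adversary can guarantee whichever of these velocities it ends up using.

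**Lemma 1.** *$H$ is regular. Moreover, $\mathcal H_i(G,p_i)\ge p_i\cdot v$ for all $v\in G$, and*
$$|\mathcal H_i(G,p_i)-\mathcal H_i(G',p_i)|\le c(1+|p_i|)\,d_H(G,G'). \tag{5}$$

*Proof.* The lower bound follows by taking $C=\{v\}$. Let $\sigma=d_H(G,G')$. For $C\subset G$, the set $C'=G'\cap(C+\sigma\mathbb B)$ satisfies $d_H(C,C')\le\sigma$. This and symmetry give (5). Finally, $\mathcal H_i(G,\cdot)$ is Lipschitz with constant $\max_{v\in G}|v|$, and $\mathcal H_i(G,0)=\operatorname{rad}_iG$. Regularity now follows from Assumption 1. ∎

**Step 2: Strategies for a short block**

A *block* is a run of steps $k_0+1,\dots,k_1$. Its length is $h=(k_1-k_0)\delta$, its starting point is $z=(k_0\delta,X_{k_0})$, and $\Delta X=X_{k_1}-X_{k_0}$. Let $M$ be the number of transmissions in the block.

**Lemma 2.** *Suppose $X_{k_0}$ is known to the estimator and to all sensors. For every $p\in\mathbb R^n$ there are $\varepsilon$-accurate strategies for the block such that all sensors transmit at step $k_1$ and, on every trajectory,*
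$$\varepsilon M+p\cdot\Delta X\le hH(z,p)+c(1+|p|)(\varepsilon+h^2).$$

*Proof.* During the block, every velocity of subsystem $i$ lies in the convex set $G^i=F^i(z)+ch\mathbb B$. So does every average of such velocities. Put $\theta_i=\mathcal H_i(G^i,p_i)$, and for $s>0$ let
$$C_i(s)=\{v\in G^i:\ p_i\cdot v\ge\theta_i-\varepsilon/s\}.$$
If this set is nonempty, (4) gives $\operatorname{rad}_iC_i(s)\le\varepsilon/s$. In either case there is a vector $\hat v_i(s)$ within distance $\varepsilon/s$ of every point of $C_i(s)$.

Let $y$ be the last known value of $X^i$, and let $s$ be the time elapsed since then. The estimator predicts $y+s\hat v_i(s)$. Sensor $i$ transmits when the error of this prediction exceeds $\varepsilon$, and the estimator then outputs the received value. These strategies are $\varepsilon$-accurate.

At a transmission, the average velocity $(X^i_k-y)/s$ lies in $G^i\setminus C_i(s)$. Therefore
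$$\varepsilon+p_i\cdot(X^i_k-y)\le s\theta_i .$$
On the final interval, which need not end in such a transmission, Lemma 1 gives $p_i\cdot(X^i_{k_1}-y)\le s\theta_i$. Sum over intervals and sensors, and add at most $m$ transmissions at step $k_1$. This gives $\varepsilon M+p\cdot\Delta X\le h\sum_i\theta_i+m\varepsilon$. Now apply (5). ∎

**Step 3: A matching bound for all strategies**

The next lemma shows that no use of silence, timing or overheard messages improves on Lemma 2, up to the error terms. Let $\bar r=\sup_z\sum_i\operatorname{rad}_iF^i(z)$.

**Lemma 3.** *There is $h_0\in(0,1]$ with the following property. Fix an $\varepsilon$-accurate pair, a block of length $h\le h_0$, a history up to step $k_0$, and $p\in\mathbb R^n$. Then some continuation of the history satisfies*
$$\min\{\varepsilon M,\bar rh\}+p\cdot\Delta X\ge hH(z,p)-c(1+|p|)(\varepsilon+h^2+h\delta/\varepsilon).$$

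*Proof.* See Appendix A. ∎

**Step 4: The minimum budget**

We join blocks by taking $p$ to be an approximate gradient of the solution of (1). Let $M_{\rm tot}$ be the total number of transmissions, and put $\omega=\varepsilon^{1/3}+\delta/\varepsilon$.

**Lemma 4.** *Let $u$ solve (1) with the Hamiltonian (4). For sufficiently small $\varepsilon$ and all $\delta\le\varepsilon$:*

*(i) Some $\varepsilon$-accurate pair satisfies $\varepsilon M_{\rm tot}+\chi(X_N)\le u(0,x_0)+c\omega$ on every trajectory.*

*(ii) Every $\varepsilon$-accurate pair has a trajectory with $\min\{\varepsilon M_{\rm tot},\bar rT\}+\chi(X_N)\ge u(0,x_0)-c\omega$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *Let the source (3) satisfy Assumption 1, and let $u$ be the viscosity solution of*
$$\partial_tu+\sum_{i=1}^m\ \max_{C\subset F^i(t,x)}\Big\{\operatorname{rad}_iC+\min_{v\in C}\nabla_{x^i}u\cdot v\Big\}=0,\qquad u(T,\cdot)=0 .$$
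*There are $c,\varepsilon_0>0$ such that, for all $x_0$ and all $0<\delta\le\varepsilon\le\varepsilon_0$,*
$$\big|\varepsilon K^*(\varepsilon)-u(0,x_0)\big|\le c\big(\varepsilon^{1/3}+\delta/\varepsilon\big).$$

*Proof.* Apply Lemma 4 with $\chi=0$. ∎

From now on, *at high resolution* means $\varepsilon\to0$ and $\delta/\varepsilon\to0$. We write $u^*=u(0,x_0)$ for the limit of $\varepsilon K^*(\varepsilon)$.

**Remark 3.** The lower bound holds, with the same proof, if a packet may contain any function of its sender's information. In the upper bound, sensors need each other's data only at $O(\varepsilon^{-2/3})$ block boundaries. Theorem 2 therefore also holds when sensors cannot overhear one another and the estimator may send feedback messages that are charged to the budget.

**Remark 4.** The proof of Lemma 4 uses $F$ and $u$ only on $[-1,T]\times\mathcal O$, where $\mathcal O$ is any closed ball containing the unit neighborhood of all reachable states. It is enough that $u$ be a Lipschitz viscosity solution there. Lipschitz sources with unbounded coefficients are covered by replacing $F(t,x)$ with $F(t,\pi x)$, where $\pi$ is the projection onto $\mathcal O$.

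### A. Ball noise

We say the source has *ball noise* if all norms are Euclidean and
$$F^i(z)=b^i(z)+a^i(z)\mathbb B .$$
Here $b^i$ and $a^i\ge0$ are bounded and Lipschitz, and $\inf a^i>0$ if $m\ge2$. A *continuous trajectory* is a Lipschitz curve $\gamma$ with $\dot\gamma^i\in F^i(t,\gamma)$ almost everywhere. Define
$$\tau(\gamma)=\sum_{i=1}^m\int\sqrt{a^i(t,\gamma)^2-|\dot\gamma^i-b^i(t,\gamma)|^2}\;dt .$$
For $m=1$ and $a>0$, this is the proper time of $\gamma$ in the Lorentzian metric $a^2dt^2-|dx-b\,dt|^2$. Metrics of this form describe sound in a moving fluid [18].

**Theorem 3.** *For ball noise, $H(z,p)=\sum_i\big[p_i\cdot b^i(z)+a^i(z)\Psi_{n_i}(|p_i|)\big]$, where*
$$\Psi_1(s)=\max\{1-s,\ s\},\qquad \Psi_d(s)=\sqrt{1+s^2}\quad(d\ge2).$$
*If every $n_i\ge2$, then $u^*=\max_\gamma\tau(\gamma)$, the maximum being over continuous trajectories on $[0,T]$ that start at $x_0$.*

*Proof.* By translation and scaling it suffices to compute $\mathcal H(\mathbb B,p)$.

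In dimension one, take $p\ge0$ by symmetry. Among sets with least element $y\in[-1,1]$, the best is $C=[y,1]$, with value $(1-y)/2+py$. This is affine in $y$, so its maximum is $\max\{1-p,p\}$.

In dimension at least two, put $\Gamma=\sqrt{1+|p|^2}$. For $|v|\le1$, the arithmetic–geometric mean inequality gives
$$\Big|v-\frac p\Gamma\Big|\le\frac\Gamma2\Big|v-\frac p\Gamma\Big|^2+\frac1{2\Gamma}\le\Gamma-p\cdot v. \tag{6}$$
Hence $\operatorname{rad}C+\min_Cp\cdot v\le\Gamma$ for every $C\subset\mathbb B$. Equality holds for $C=\{(p+e)/\Gamma,\ (p-e)/\Gamma\}$, where $e$ is a unit vector orthogonal to $p$.

Finally, $\Gamma=\max_{|\alpha|\le1}\{p\cdot\alpha+\sqrt{1-|\alpha|^2}\}$. If all $n_i\ge2$, Property 2 shows that the solution of (1) is
$$u(0,x)=\sup_{\gamma(0)=x}\{\tau(\gamma)+\chi(\gamma(T))\}. \tag{7}$$
The controls range over a compact convex set, the dynamics are affine in them, and the integrand is concave in them. The supremum is therefore attained, by Filippov's existence theorem [19]. ∎

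**Remark 5.** When $n_i\ge2$, inequality (6) shows that Lemma 2 can use the constant predicted velocity
$$\hat v_i=b^i(z)+(a^i(z)+ch)\frac{p_i}{\sqrt{1+|p_i|^2}} .$$
The estimator thus adds to the nominal drift a bias toward states from which more transmissions will be needed. For scalar subsystems the Hamiltonian is not convex in $p$.

### B. The value of signaling

Let $m=1$, with ball noise. We compare $K^*$ with the minimum budgets over three restricted classes.

- For $K^{\rm ol}$, the decisions $U_k$ are fixed in advance.
- For $K^{\rm pull}$, each $U_k$ is a function of $Y_{1:k-1}$.
- For $K^{\rm Kal}$, the trigger is arbitrary but the estimator is Kalman-like. That is, $\hat X_0=x_0$, $\hat X_k=X_k$ when $U_k=1$, and $\hat X_k=\hat X_{k-1}+\delta b((k-1)\delta,\hat X_{k-1})$ otherwise.

Let $\bar\gamma$ be the noise-free continuous trajectory from $x_0$. Let $u^*_\kappa$ be the value of $u^*$ when $a$ is replaced by $\kappa a$.

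**Theorem 4.** *Consider one sensor and ball noise.*

*(i) At high resolution,*
$$\varepsilon K^{\rm ol}\to u^{\rm ol}:=\int_0^T\max_\gamma a(t,\gamma(t))\,dt,$$
*and both $\varepsilon K^{\rm pull}$ and $\varepsilon K^{\rm Kal}$ converge to*
$$u^{\rm pull}:=\max_\gamma\int_0^Ta(t,\gamma(t))\,dt .$$

*(ii) Let $n\ge2$. Then $u^*=u^{\rm pull}$ if and only if $\bar\gamma$ maximizes $\int_0^Ta(t,\gamma(t))\,dt$. Also, $u^*=u^{\rm ol}$ if and only if $\bar\gamma$ maximizes $a(t,\gamma(t))$ at every $t\in[0,T]$.*

*(iii) We have $u^*\le u^{\rm pull}\le u^*_{\kappa_n}$, where $\kappa_1=3$ and $\kappa_n=\sqrt2$ for $n\ge2$. In each dimension, no smaller constant works for all sources and horizons, and $u^{\rm pull}/u^*$ can be arbitrarily large.*

*Proof.* See Appendix C. ∎

**Example.** Add an uncertain system matrix to the continuous-time counterpart of the source in [1]:
$$\dot x=(\Omega-\mu I+\Delta(t))x+w(t),\qquad \Omega^\top=-\Omega,\quad \|\Delta(t)\|_2\le\rho,\quad |w(t)|\le a_0,$$
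where $\rho>0$. This is ball noise with $a(x)=a_0+\rho|x|$, and Remark 4 applies. For the Hamiltonian $p\cdot b+a\Psi(|p|)$, set $u(t,x)=\phi(T-t)|x|+\psi(T-t)$, where
$$\phi'=-\mu\phi+\rho\Psi(\phi),\qquad \psi'=a_0\Psi(\phi),\qquad\phi(0)=\psi(0)=0. \tag{8}$$
We use $\Psi=\Psi_n$ for $u^*$, and $\Psi(s)=1+s$ for $u^{\rm pull}$.

The function $u$ is a classical solution for $x\ne0$. At $x=0$ and $t<T$ we have $\phi>0$, so no test function touches $u$ from above. One that touches from below has $\partial_t\varphi=-\psi'$ and $|\nabla\varphi|\le\phi$. Thus $u$ is a viscosity solution whenever $\Psi$ is increasing or $a_0=0$.

Let $n\ge2$, $a_0>0$ and $\mu>\rho$, and put $\beta=\rho/\mu$. Then $\phi$ increases to the root of $\phi=\beta\Psi(\phi)$. Consequently, as $T\to\infty$,
$$\frac{u^*}{T}\to\frac{a_0}{\sqrt{1-\beta^2}},\qquad\frac{u^{\rm pull}}{T}\to\frac{a_0}{1-\beta}.$$
So any positive amount of this parametric uncertainty makes both open loop scheduling and the Kalman-like estimator suboptimal, at high resolution and over long horizons.

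### C. Long-run transmission rate

Let $m=1$ and $n\ge2$, with time-invariant ball noise. Suppose that $x\cdot b(x)+a(x)|x|<0$ on the boundary of a closed ball $\mathcal X$ centered at the origin. Let $\bar K_N$ be the maximum over $x_0\in\mathcal X$ of the minimum budget for $N$ steps. Define
$$R(\varepsilon,\delta)=\lim_{N\to\infty}\frac{\bar K_N}{N\delta}.$$
Here the horizon tends to infinity *before* $\varepsilon$ tends to zero. Let $L(T)$ be the largest proper time of a continuous trajectory of duration $T$ that starts in $\mathcal X$.

**Theorem 5.** *Under these assumptions, $R(\varepsilon,\delta)$ exists for small $\delta$, and at high resolution*
$$\varepsilon R(\varepsilon,\delta)\ \to\ \lim_{T\to\infty}\frac{L(T)}T=\sup\Big\{\frac{\tau(\gamma|_{[0,P]})}{P}:\ P>0,\ \gamma\text{ a $P$-periodic continuous trajectory in }\mathcal X\Big\}.$$

*Proof.* See Appendix D. ∎

In the last case of the Example, the minimum long-run rate is therefore asymptotic to $a_0/(\varepsilon\sqrt{1-\beta^2})$.

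## VI. Conclusion

With one sensor, worst-case remote estimation of any set-valued Markov source reduces to a game of perfect information. For differential inclusions satisfying Assumption 1, the high-resolution budget is governed by the Hamiltonian (4), also with several coupled sensors. Open loop scheduling is optimal for linear sources with additive noise because all states are equally costly. When they are not, a biased estimator and a threshold trigger can save an unbounded factor in transmissions. Noisy observations, randomized strategies, and an exact solution for several sensors at fixed $\varepsilon$ are not covered by these results.

## Appendix A: Proof of Lemma 3

Let $C_i\subset F^i(z)$ attain the maximum in (4), and put $r_i=\operatorname{rad}_iC_i$.

*1) Decoupled paths.* On every trajectory, $d_H(F^i(k\delta,X_k),F^i(z))\le\sigma:=c_0h$ throughout the block, for a fixed constant $c_0$. To each $v\in C_i$ we assign an admissible velocity $w^i(v)\in F^i(k\delta,X_k)$ that does not depend on the other subsystems.

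If $m=1$, take the point of $F(k\delta,X_k)$ nearest to $v$. If $m\ge2$, choose $o_i$ with $o_i+r_0\mathbb B\subset F^i(z)$, take $h_0$ small enough that $\sigma\le r_0$, and set $w^i(v)=v+(\sigma/r_0)(o_i-v)$. By convexity,
$$w^i(v)+\sigma\mathbb B\subset F^i(z)\subset F^i(k\delta,X_k)+\sigma\mathbb B .$$
Comparing support functions gives $w^i(v)\in F^i(k\delta,X_k)$. In both cases $\|w^i(v)-v\|_i\le c_1h$ for a fixed constant $c_1$.

Put $r'_i=r_i-c_1h$. If $r'_i>0$, divide the block, for subsystem $i$, into *complete phases* of
$$\nu_i=\lfloor\varepsilon/(\delta r'_i)\rfloor+1$$
steps, followed by at most one shorter, incomplete phase. If $r'_i\le0$, regard the whole block as one incomplete phase.

A *labeling* assigns some $v\in C_i$ to each phase of each subsystem $i$. During that phase the subsystem moves with velocity $w^i(v)$. Every labeling gives an admissible continuation, in which the path of $X^i$ depends only on the labels of subsystem $i$. Every labeling also satisfies
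$$p\cdot\Delta X\ge h\sum_i\min_{v\in C_i}p_i\cdot v-c|p|h^2. \tag{9}$$

*2) Forcing transmissions.* We find a labeling under which each sensor transmits in each of its complete phases. Start with all labels undecided and process the steps in order. We maintain the following invariant: after step $k$ is processed, all completions of the decided labels produce the same $Y_{1:k}$, and all phases that have ended are decided.

Consider step $k$. The output $Y^i_k$ depends only on $Y_{1:k-1}$, which is fixed, and on the path of $X^i$. It is therefore a function of the label of the current phase of subsystem $i$ alone. There are three cases.

- If that label is decided, $Y^i_k$ is fixed.
- If it is undecided and some value makes sensor $i$ transmit at step $k$, we choose that value. Then $Y^i_k$ is fixed.
- Otherwise $Y^i_k$ is blank for every value, and we leave the label undecided.

After doing this for every $i$, the sequence $Y_{1:k}$ is fixed. An incomplete phase that ends undecided is labeled arbitrarily.

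A complete phase cannot end undecided. Suppose one did, with duration $s=\nu_i\delta$ and starting value $y$. The final estimate $\hat x$ would then be the same for all labels $v\in C_i$. The final state under label $v$ is within $c_1hs$ of $y+sv$. Accuracy gives
$$\Big\|v-\frac{\hat x-y}{s}\Big\|_i\le\frac\varepsilon s+c_1h\qquad\text{for all }v\in C_i .$$
Hence $sr'_i\le\varepsilon$, contradicting the choice of $\nu_i$. The invariant is thus preserved, and every complete phase contains a transmission by its sensor.

*3) Counting.* Let $M_i$ count the transmissions of sensor $i$. If $r'_i>0$, then $\nu_i\delta\le\varepsilon/r'_i+\delta$, so
$$\varepsilon M_i\ge\frac{hr'_i}{1+\delta r'_i/\varepsilon}-\varepsilon\ge hr_i-c(\varepsilon+h^2+h\delta/\varepsilon).$$
The last lower bound is trivially valid when $r'_i\le0$. Since $\sum_ir_i\le\bar r$, we obtain
$$\min\{\varepsilon M,\bar rh\}\ge h\sum_ir_i-c(\varepsilon+h^2+h\delta/\varepsilon).$$
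Adding (9) proves the lemma. ∎

## Appendix B: Proof of Lemma 4

Let $\Lambda\ge1$ be a Lipschitz constant of $u$ on $D$. Put $\eta=\varepsilon^{1/3}$ and $h=\delta\lceil\eta^2/\delta\rceil$. For small $\varepsilon$ we have $\eta^2\le h\le2\eta^2$, $h\le h_0$ and $2\Lambda\eta<\min\{1,T\}$.

Use consecutive blocks of length $h$ as long as their starting times are less than $T-2\Lambda\eta$. There are at most $T/h$ of them, and the last ends at a time $t_*\in[T-2\Lambda\eta,T)$. For a block, write $\zeta=(h,\Delta X)$, so that $|\zeta|\le ch$.

*(i)* Define
$$\underline u(z)=\min_{z'\in D}\Big\{u(z')+\frac{|z-z'|^2}{2\eta}\Big\}.$$
The Lipschitz bound gives $|\underline u-u|\le\Lambda^2\eta/2$, and $|z-z'|\le2\Lambda\eta$ for any minimizer $z'$.

At the starting point $z$ of a block, all agents select the same minimizer $z'$ and set $(q,p)=(z-z')/\eta$. Then $|(q,p)|\le2\Lambda$, and $z'$ is interior to $D$. The function $u-\varphi$, with $\varphi=-|z-\cdot|^2/(2\eta)$, has a minimum at $z'$. Hence $q+H(z',p)\le0$, and regularity gives
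$$q+H(z,p)\le c\eta .$$
Using $z'$ as a competitor in the definition of $\underline u(z+\zeta)$ gives
$$\underline u(z+\zeta)-\underline u(z)\le qh+p\cdot\Delta X+ch^2/\eta .$$
Apply the strategies of Lemma 2 with this $p$. Then
$$\varepsilon M+\underline u(z+\zeta)-\underline u(z)\le c\,(h\eta+\varepsilon+h^2+h^2/\eta)\le ch\eta .$$
All sensors transmit at the end of the block, so the construction can be repeated. On any steps remaining after $t_*$, use Lemma 2 with $p=0$. This costs $\varepsilon M\le c\eta$. Also $|u(t_*,X_{t_*/\delta})-\chi(X_N)|\le c\eta$. Summing over the blocks proves (i).

*(ii)* Define
$$\overline u(z)=\max_{z'\in D}\Big\{u(z')-\frac{|z-z'|^2}{2\eta}\Big\}.$$
Again $|\overline u-u|\le\Lambda^2\eta/2$. At the starting point $z$ of a block, take a maximizer $z'$ and set $(q,p)=(z'-z)/\eta$. As before, $z'$ is interior and $|(q,p)|\le2\Lambda$. The other viscosity inequality gives $q+H(z,p)\ge-c\eta$. Using $z'$ as a competitor gives
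$$\overline u(z+\zeta)-\overline u(z)\ge qh+p\cdot\Delta X-ch^2/\eta .$$
Extend the history by the continuation from Lemma 3. Then
$$\min\{\varepsilon M,\bar rh\}+\overline u(z+\zeta)-\overline u(z)\ge-ch\omega .$$
After $t_*$, continue arbitrarily. The sum of the terms $\min\{\varepsilon M,\bar rh\}$ is at most $\min\{\varepsilon M_{\rm tot},\bar rT\}$. Summing over the blocks proves (ii). ∎

## Appendix C: Proof of Theorem 4

*(i)* Let $H^{\rm pull}(z,p)=p\cdot b(z)+a(z)(1+|p|)$. This Hamiltonian is regular. By Property 2, the corresponding solution with $\chi=0$ equals $u^{\rm pull}$ at $(0,x_0)$. Appendix B uses only regularity and Lemmas 2 and 3. It therefore suffices to prove these two lemmas with $H^{\rm pull}$, within the pull class and within the Kalman-like class.

For Lemma 2, use the Kalman-like estimator. On a block that starts with $\hat X=X$, the error grows by at most $\delta a^+$ per step, where $a^+=a(z)+ch$. Transmit every $\lfloor\varepsilon/(\delta a^+)\rfloor+1$ steps and at the end of the block. This pair is $\varepsilon$-accurate and belongs to both classes. It satisfies
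$$\varepsilon M\le ha^++\varepsilon,\qquad p\cdot\Delta X\le h\big(p\cdot b(z)+|p|a^+\big),$$
which gives the required bound.

For Lemma 3, choose a unit vector $e$ with $p\cdot e=|p|$. Let the source move with velocity $b+ae$, evaluated at $(k\delta,X_k)$. Then
$$p\cdot\Delta X\ge h\big(p\cdot b(z)+|p|a(z)\big)-c|p|h^2. \tag{10}$$
Put $a^-=a(z)-c(h+\varepsilon)$ with $c$ large enough, and suppose $a^->0$. Consider $\nu$ consecutive silent steps within the block.

- Under a pull protocol, replacing $e$ by $-e$ during these steps leaves $Y$ unchanged and moves the final state by at least $2\nu\delta a^-$. Accuracy gives $\nu\delta a^-\le\varepsilon$.
- Under the Kalman-like estimator, $e\cdot(X-\hat X)$ increases by at least $\delta a^-$ at each silent step. It stays in $[-\varepsilon,\varepsilon]$ and is zero after a transmission.

In both classes, the initial silent run lasts at most $2\varepsilon/a^-$, and each later run lasts at most $\varepsilon/a^-$. Hence $h\le2\varepsilon/a^-+M(\varepsilon/a^-+\delta)$, which yields
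$$\min\{\varepsilon M,\bar rh\}\ge ha(z)-c(\varepsilon+h^2+h\delta/\varepsilon). \tag{11}$$
This inequality is trivial if $a^-\le0$. Adding (10) gives Lemma 3.

For open loop schedules, put $\bar a(t)=\max_\gamma a(t,\gamma(t))$, which is a Lipschitz function. Write the dynamics as $\dot x=b+a\alpha$ with $|\alpha|\le1$. A measurable control can be averaged over each step, and a discrete control can be held constant over each step. In either direction the one-step discrepancy is $O(\delta^2)$. By Gronwall's inequality, the discrete and continuous reachable sets are within Hausdorff distance $c\delta$.

Use blocks of length $\delta\lceil\sqrt\varepsilon/\delta\rceil$, the last possibly shorter. On a block of length $h$ starting at time $t$, the periodic schedule above with $a^+=\bar a(t)+ch$ is open loop and accurate. Conversely, some history reaches the start of the block with $a(z)\ge\bar a(t)-c\delta$. For an open loop schedule $M$ does not depend on the history, so (11) holds with $\bar a(t)$ in place of $a(z)$. Both bounds sum to Riemann sums of $\bar a$, with total error $O(\sqrt\varepsilon+\delta/\varepsilon)$.

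*(ii)* For every continuous trajectory,
$$\tau(\gamma)\le\int_0^Ta(t,\gamma)\,dt\le u^{\rm pull}\le u^{\rm ol},$$
and the first inequality is an equality exactly when $\gamma=\bar\gamma$. By Theorem 3, $u^*=\max\tau$ is attained. Hence $u^*=u^{\rm pull}$ if and only if $\int_0^Ta(t,\bar\gamma)\,dt=u^{\rm pull}$. The same argument applies to $u^{\rm ol}$. By continuity, $\int_0^Ta(t,\bar\gamma)\,dt=u^{\rm ol}$ if and only if $a(t,\bar\gamma(t))=\bar a(t)$ for all $t$.

*(iii)* The first inequality holds because $K^*\le K^{\rm pull}$. For $s\ge0$,
$$1+s\le\sqrt2\sqrt{1+s^2},\qquad 1+s=(1-s)+2s\le3\max\{1-s,s\}.$$
The second inequality now follows from Theorem 3 and Property 1.

For the remaining claims, use the Example with $a_0=0$ and $|x_0|=1$, truncated as in Remark 4. Each limiting budget is then $\phi(T)$, with $\phi$ given by (8). Take $\rho=1$, so that $u^*_\kappa$ corresponds to $\rho=\kappa$.

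- Let $n\ge2$, $\mu=2$ and $0<\kappa<\sqrt2$. As $T\to\infty$, $u^{\rm pull}\to1$, whereas $u^*_\kappa\to\kappa/\sqrt{4-\kappa^2}<1$.
- Let $n=1$, $\mu=3$ and $0<\kappa<3$. Then $u^{\rm pull}\to1/2$, whereas $u^*_\kappa\to\kappa/(3+\kappa)<1/2$.

So the constants cannot be lowered. Finally, let $\mu=1$, which gives $u^{\rm pull}=T$. For $n\ge2$ we have $\phi'=\sqrt{1+\phi^2}-\phi$, so $(\phi^2)'\le1$ and $u^*\le\sqrt T$. For $n=1$ we have $\phi'=1-2\phi$, so $u^*\le1/2$. In both cases $u^{\rm pull}/u^*\to\infty$. ∎

## Appendix D: Proof of Theorem 5

The boundary condition makes $\mathcal X$ invariant for continuous trajectories. It also makes $\mathcal X$ invariant for (3) when $\delta$ is small. Indeed, $|x+\delta v|^2=|x|^2+2\delta\,x\cdot v+O(\delta^2)$, and $x\cdot v$ is uniformly negative for $v\in F(x)$ and $x$ near the boundary.

Strategies for two horizons can be joined with one extra transmission. Hence $\bar K_N+1$ is subadditive, so $R$ exists and equals $\inf_N(\bar K_N+1)/(N\delta)$. Likewise $L$ is subadditive and $0\le L(T)\le\bar rT$. Thus $\lambda:=\lim L(T)/T$ exists and equals $\inf_TL(T)/T$.

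Theorem 2 is uniform in $x_0$. Together with Theorem 3 it gives $\limsup\varepsilon R\le L(T)/T$ for each $T$, and so $\limsup\varepsilon R\le\lambda$.

Repeating a periodic trajectory shows that the supremum in the theorem is at most $\lambda$. That supremum is nonnegative, because $b$ has a zero in $\mathcal X$ by Brouwer's theorem. This settles the case $\lambda=0$. For $\lambda>0$ we need the following lemma.

**Lemma 5.** *Let $0<\lambda'<\lambda$. There are $x_*\in\mathcal X$ and $r,P>0$ such that every $x$ with $|x-x_*|\le r$ is joined to $x_*$ by a continuous trajectory of duration $P$ and proper time at least $\lambda'P$.*

*Proof.* Call a trajectory piece of duration $h$ *good* if its proper time is at least $\lambda'h$. With $w=\dot\gamma-b(\gamma)$, we have $a-|w|\ge(a^2-|w|^2)/(2\bar r)$. By Jensen's inequality, the average of $a-|w|$ over a good piece is at least $\sigma=\lambda'^2/(2\bar r)$. If the piece runs from $y$ to $y'$, it follows that
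$$\Big|\frac{y'-y}h-b(y)\Big|\le a(y)-\sigma+ch .$$
Suppose $|x-y|\le2h^2$. The straight segment from $x$ to $y'$, traversed in time $h$, stays within $ch$ of $y$. Its velocity is within $2h$ of $(y'-y)/h$. For small $h$, every such segment is therefore a continuous trajectory. Fix such an $h$, put $r=h^2$, and partition $\mathcal X$ into $Q$ cells of diameter at most $r$.

Take a trajectory in $\mathcal X$ of duration $Jh$ with proper time $L(Jh)\ge\lambda Jh$, and cut it into $J$ pieces. Let $j$ be the first good piece, and let $j'\ge j$ be the last good piece that starts in the same cell. Call pieces $j,\dots,j'-1$ a *loop*; it may be empty. Repeat this construction on the pieces after $j'$.

Each cell is used at most once. So there are at most $Q$ loops, and at most $Q$ good pieces outside the loops. If every loop, of duration $P$ say, had proper time at most $\lambda'P+\bar rh$, the total would be at most $\lambda'Jh+2Q\bar rh$. This is false for large $J$.

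Some nonempty loop therefore has proper time greater than $\lambda'P+\bar rh$. Let $y$ be its starting point and $x_*$ its end point, so that $|y-x_*|\le r$. If $|x-x_*|\le r$, then $|x-y|\le2h^2$. Replace the first piece of the loop, which is good, by the straight segment from $x$. This loses at most $\bar rh$ of proper time. ∎

Taking $x=x_*$ in Lemma 5 gives a periodic trajectory in $\mathcal X$ with average proper time at least $\lambda'$. Hence the supremum in the theorem equals $\lambda$.

It remains to bound $R$ from below. Use horizon $P$, so that $N=\lfloor P/\delta\rfloor$, and terminal data
$$\chi(x)=-\bar rP\min\{|x-x_*|/r,\ 1\}.$$
By (7) and Lemma 5, $u(0,x)\ge\lambda'P$ whenever $|x-x_*|\le r$. By Lemma 4(ii), any accurate pair started at such an $x$ has a trajectory with
$$\min\{\varepsilon M_{\rm tot},\bar rP\}+\chi(X_N)\ge\lambda'P-c\omega .$$
When $\omega$ is small, the right side is positive. This forces both $\varepsilon M_{\rm tot}\ge\lambda'P-c\omega$ and $|X_N-x_*|<r$.

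After any fixed history, an accurate pair induces an accurate pair for the problem started at the current state. Starting from $x_*$, we can therefore repeat the argument $j$ times, which gives
$$\varepsilon\bar K_{jN}\ge j(\lambda'P-c\omega).$$
Since $N\delta\le P$, it follows that $\varepsilon R\ge\lambda'-c\omega/P$. Letting $\omega\to0$ and then $\lambda'\uparrow\lambda$ completes the proof. ∎
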